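\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\En}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cFi}{\mathcal{F}|_i}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\epsilon}

\title{$\ell_\infty$ Vector Contraction by Counting Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the $\ell_\infty$ vector contraction
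inequality of Foster and Rakhlin. It counts the samples on which the Rademacher
complexity is large, uses no combinatorial dimension, and improves the factor
$\log^{3/2+\delta}$ to $\log^{3/2}\cdot\log\log$.
\end{abstract}

\section{Introduction}

For a class $\cG$ of real-valued functions on a set $\cX$, the empirical and
worst-case Rademacher complexities are
\[
\Rad(\cG;x_{1:n})=\En\sup_{g\in\cG}\sum_{t=1}^n\eps_t\,g(x_t)
\qquad\text{and}\qquad
\Rad_n(\cG)=\sup_{x_{1:n}\in\cX^n}\Rad(\cG;x_{1:n}),
\]
where $\eps_1,\dots,\eps_n$ are independent uniform signs. Given a class $\cF$
of $\bbR^K$-valued functions and Lipschitz maps $\phi_t:\bbR^K\to\bbR$, a
contraction inequality controls
\[
\Rad(\phi\circ\cF;x_{1:n})=\En\sup_{f\in\cF}\sum_{t=1}^n\eps_t\,\phi_t(f(x_t))
\]
by the complexity of the coordinate classes $\cFi=\{f_i:f\in\cF\}$. The case
$K=1$ is classical \citep{LT91}, and \citet{Maurer16} treated maps that are
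Lipschitz for the $\ell_2$ norm. For maps that are $L$-Lipschitz for the
$\ell_\infty$ norm and functions bounded by $\beta$, \citet[Theorem~1]{FR19}
proved that for every $\delta>0$,\footnote{They print $\log(\beta n/r)$, which
is equivalent up to constants when $r\le\beta n/2$. As $r\to\beta n$ their
logarithm has to be read as bounded away from zero, as the case $K=1$,
$\phi_t(v)=v$ shows.}
\begin{equation}\label{eq:FR}
\Rad(\phi\circ\cF;x_{1:n})\le C_\delta\,L\sqrt K\,r\,
\log^{3/2+\delta}(e\beta n/r),
\qquad r=\max_i\Rad_n(\cFi).
\end{equation}

Their proof, the only one we know of, passes from Rademacher complexity to
$L_\infty$ covering numbers, then to the fat-shattering dimension, and back by a
lemma of \citet{SST10}. The difficulty lies in the middle step, which is
Theorem~4.4 of \citet{RV06}. That theorem is proved by building separating trees
for packings in a doubly exponential Lorentz norm, counting integer cells in the
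coordinate convex hulls of projections, passing from the Lorentz ball to the
cube, and bounding the cell count by the dimension. Covering bounds with a
squared logarithm \citep{ABCH97,AMMSW26} would give only the exponent $2$ in
\eqref{eq:FR}; see \citet[Table~1]{AHMW26} for a comparison of such bounds.

This note proves \eqref{eq:FR} without shattering or $L_\infty$ covers. We call
a sample \emph{heavy} if its Rademacher complexity per point is large, and we
bound packings of the vector-valued class directly by a weighted count of heavy
samples. The count is small because heavy samples are short. It is nearly
superadditive because a sample that is heavy on both sides of a gap remains
heavy when the point with the gap is added to it.

The count is the new ingredient, and the ideas around it have known sources.
Superadditive counts of shattered sets go back to \citet{Pajor85},
\citet{ABCH97} and \citet{MV03}. The repeated squaring of a tail probability in
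Lemma~\ref{lem:packing} is adapted from \citet[Lemma~3.3]{RV06}, and the
repetition of points in Lemma~\ref{lem:short} is as in \citet{SST10}. The last
step is the chaining of \citet{Dudley67}. All of these steps are proved below.

\section{The inequality and its proof}

\begin{theorem}\label{thm:main}
Let $\cF$ be a nonempty class of functions $\cX\to[-\beta,\beta]^K$, and let
$\phi_1,\dots,\phi_n:\bbR^K\to\bbR$ be $L$-Lipschitz for the $\ell_\infty$ norm.
Suppose that $0<r\le\beta n$ and $\frac1K\sum_{i=1}^K\Rad_n(\cFi)^2\le r^2$, and
put $\Lambda=\log(e\beta n/r)$. Then for every $x_{1:n}$,
\[
\Rad(\phi\circ\cF;x_{1:n})\le C\,L\sqrt K\,r\,\Lambda^{3/2}\log(e\Lambda),
\]
where $C$ is an absolute constant.
\end{theorem}

Since $\Lambda\ge1$, we have $\log(e\Lambda)\le(1+1/\delta)\Lambda^\delta$. So
\eqref{eq:FR} follows on taking $r=\max_i\Rad_n(\cFi)$, or on letting $r\to0$ if
this maximum is zero.

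\begin{proof}
We quote two textbook facts, Khintchine's inequality \citep{Haagerup81} and the
finite class bound \citep{Massart00}. For every integer $s\ge1$ and every
nonempty finite $V\subset\bbR^n$,
\begin{equation}\label{eq:facts}
\En|\eps_1+\dots+\eps_s|\ge\sqrt{s/2}
\qquad\text{and}\qquad
\En\max_{v\in V}\langle\eps,v\rangle\le\max_{v\in V}\|v\|_2\,\sqrt{2\log|V|}.
\end{equation}
By rescaling and subtracting constants we may assume $\beta=L=1$ and
$\phi_t(0)=0$. Put
\[
\rho=2\sqrt K\,r/n\qquad\text{and}\qquad\theta=\rho^2/K=(2r/n)^2 .
\]
If $\rho\ge1/2$, the trivial bound $\Rad(\phi\circ\cF;x_{1:n})\le n\le4\sqrt K\,r$
suffices. So assume $\rho<1/2$, and hence $\theta<1/4$.

Regard each $f\in\cF$ as a real-valued function on $[n]\times[K]$, with
$f(z)=f_i(x_t)$ for $z=(t,i)$. A \emph{sample} is a multiset $S$ of at most $n$
such points; in $\Rad(\,\cdot\,;S)$, each occurrence of a point has its own
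sign. Fix a scale $\gamma\in(\rho,1]$. Call $S$ \emph{heavy} for a nonempty
$A\subseteq\cF$ if $\Rad(A;S)\ge\gamma|S|$, and define
\[
W(A)=\sum_{S\text{ heavy for }A}(3/\theta)^{|S|},\qquad W(\emptyset)=0 .
\]
A sample that is heavy for $A$ is heavy for every superset of $A$. The empty
sample is always heavy, so $1\le W(A)\le W(\cF)$ for nonempty $A$.

\begin{lemma}\label{lem:short}
Every heavy sample has size at most $d=n\rho^2/\gamma^2<n$, and
$W(\cF)\le\theta^{-4d}$.
\end{lemma}

\begin{proof}
Split a sample $S$ into $S_1,\dots,S_K$ according to the index $i$. If $S_i$ is
nonempty, repeat each of its points $s=\lfloor n/|S_i|\rfloor\ge n/(2|S_i|)$
times and pad to length $n$. Each point of $S_i$ now carries a sum $\xi$ of $s$
signs, which is distributed as $|\xi|$ times an independent sign. By Jensen's
inequality, moving the expectation over the magnitudes $|\xi|$ and the padding
signs inside the supremum gives $\Rad_n(\cFi)\ge\sqrt{s/2}\;\Rad(\cF;S_i)$.
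By Cauchy--Schwarz,
\[
\Rad(\cF;S)\le\sum_{i=1}^K\Rad(\cF;S_i)
\le2\sum_{i=1}^K\sqrt{|S_i|/n}\;\Rad_n(\cFi)\le\rho\sqrt{n|S|}.
\]
If $S$ is heavy, this forces $|S|\le d$. The number of multisets of size at most
$d$ is $\binom{nK+\lfloor d\rfloor}{\lfloor d\rfloor}\le(e(1+nK/d))^d$, and
$nK/d=\gamma^2/\theta\le1/\theta$. Hence
$W(\cF)\le(3e(1+\theta)/\theta^2)^d\le\theta^{-4d}$.
\end{proof}

\begin{lemma}\label{lem:split}
For $A\subseteq\cF$, a point $z$ and $a\in\bbR$, let $A_-=\{f\in A:f(z)\le a\}$
and $A_+=\{f\in A:f(z)\ge a+2\gamma\}$. Then
\[
W(A_-)+W(A_+)\le(1+\theta/3)\,W(A).
\]
\end{lemma}

\begin{proof}
The samples that are heavy for at least one of $A_-,A_+$ have total weight at
most $W(A)$. Suppose $S$ is heavy for both. Since $|S|<n$, adding a copy of $z$
gives a sample $S+z$. Restricting the supremum to $A_+$ or $A_-$ according to
the sign of the new point, we get
\[
\Rad(A;S+z)\ge\tfrac12\bigl(\Rad(A_+;S)+a+2\gamma\bigr)
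+\tfrac12\bigl(\Rad(A_-;S)-a\bigr)\ge\gamma(|S|+1).
\]
So $S+z$ is heavy for $A$. The map $S\mapsto S+z$ is injective and multiplies
weights by $3/\theta$. The samples counted twice therefore have total weight at
most $(\theta/3)W(A)$.
\end{proof}

We now show that $W$ bounds packings. Let
\[
D(f,g)=\Bigl(\frac1n\sum_{t=1}^n\|f(x_t)-g(x_t)\|_\infty^2\Bigr)^{1/2}
\qquad\text{and}\qquad k=\lceil\log_2\log_2(1/\theta)\rceil .
\]

\begin{lemma}\label{lem:packing}
If $A\subseteq\cF$ is finite and nonempty, and $D(f,g)>8k\gamma$ for all
distinct $f,g\in A$, then $|A|\le W(A)^2$.
\end{lemma}

\begin{proof}
Choose a nonempty $B\subseteq A$ that minimizes $W(B)/\sqrt{|B|}$. It is enough
to show that $|B|=1$, for then $W(A)/\sqrt{|A|}\ge W(B)\ge1$.

Let $f,g$ be independent and uniform on $B$. By minimality,
$\sqrt{\bbP(f\in B')}\le W(B')/W(B)$ for every $B'\subseteq B$. So
Lemma~\ref{lem:split}, applied to $B$, gives for all $z$ and $a$
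\begin{equation}\label{eq:gap}
\sqrt{\bbP(f(z)\le a)}+\sqrt{\bbP(f(z)\ge a+2\gamma)}\le1+\theta/3 .
\end{equation}
For $\theta\le p\le1/2$ we have $1-\sqrt{1-p}+\theta/3\le2p/3+p/3=p$, and
therefore
\[
\bbP(f(z)>a)\le p\quad\Longrightarrow\quad\bbP(f(z)>a+2\gamma)\le p^2 .
\]
Start at a median of $f(z)$ and apply this with $p=2^{-2^j}\ge\theta$ for
$j=0,\dots,k-1$. We find that $f(z)$ exceeds the median by more than $2k\gamma$
with probability at most $2^{-2^k}\le\theta$. The same holds below the median,
because \eqref{eq:gap} is symmetric.

For each $t$, a union bound over the $K$ coordinates, the two tails and the two
functions shows that $\|f(x_t)-g(x_t)\|_\infty\le4k\gamma$ except with
probability at most $4K\theta=4\rho^2$. This norm never exceeds $2$, so
\[
\En D(f,g)^2\le16k^2\gamma^2+16\rho^2\le32k^2\gamma^2 .
\]
If $|B|\ge2$, then $f\ne g$ with probability at least $1/2$, which gives
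$\En D(f,g)^2>32k^2\gamma^2$. Hence $|B|=1$.
\end{proof}

It remains to chain. Let $\gamma_j=2^{-j}$, and let $J$ be the largest integer
with $\gamma_J>\rho$. For $0\le j\le J$, Lemmas~\ref{lem:short}
and~\ref{lem:packing} at scale $\gamma_j$ show that there is a maximal set
$A_j\subseteq\cF$ with pairwise distances greater than $8k\gamma_j$, and that
\[
\log|A_j|\le8n\rho^2\gamma_j^{-2}\log(1/\theta).
\]
For $f\in\cF$, pick $\pi_jf\in A_j$ with $D(f,\pi_jf)\le8k\gamma_j$. The vectors
$u(f)=(\phi_t(f(x_t)))_{t\le n}$ satisfy $\|u(f)-u(g)\|_2\le\sqrt n\,D(f,g)$ by
the Lipschitz assumption. Write
\[
u(f)=u(\pi_0f)+\sum_{j=1}^J\bigl(u(\pi_jf)-u(\pi_{j-1}f)\bigr)
+\bigl(u(f)-u(\pi_Jf)\bigr),
\]
and bound $\En\sup_f\langle\eps,u(f)\rangle$ term by term. The first term
contributes nothing, since $D\le2$ makes $A_0$ a singleton. The $j$th increment
has norm at most $24k\gamma_j\sqrt n$ and takes at most $|A_j||A_{j-1}|$ values.
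By \eqref{eq:facts} it contributes at most $24k\rho n\sqrt{20\log(1/\theta)}$.
The last term contributes at most $8k\gamma_Jn\le16k\rho n$, by Cauchy--Schwarz.
Thus
\[
\Rad(\phi\circ\cF;x_{1:n})\le k\rho n\Bigl(16+108\,J\sqrt{\log(1/\theta)}\Bigr).
\]
The theorem follows, since $\rho n=2\sqrt K\,r$, both $J$ and $\log(1/\theta)$
are at most $2\Lambda$, and $k\le3\log(e\Lambda)$.
\end{proof}

\subsection{Necessity of a logarithm}

We do not know whether the exponent $3/2$ is the best possible. The following
example shows that it cannot be lowered below $1/2$.

\begin{proposition}
For every $K\ge1$ and $n=4^K$, there is an instance of Theorem~\ref{thm:main}
with $\beta=1$, $L=2$ and $r=\sqrt n$ in which
$\Rad(\phi\circ\cF;x_{1:n})\ge\frac14L\sqrt K\,r\,\Lambda^{1/2}$.
\end{proposition}

\begin{proof}
Take $\cX=[n]$ and $x_t=t$. For each $i$, divide $\cX$ into $4^i$ equal blocks,
and let $\cFi$ consist of all functions $\cX\to\{\pm2^{-i}\}$ that are constant
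on these blocks. Let $\cF$ be the product of the classes $\cFi$. On a sequence
of length $n$ with $n_b$ points in block $b$, the complexity of $\cFi$ is at
most $2^{-i}\sum_b\sqrt{n_b}\le\sqrt n$. On $x_{1:n}$ it is at least
$\sqrt{n/2}$, by \eqref{eq:facts}.

If two elements of $V=\prod_i\{\pm2^{-i}\}$ first differ in coordinate $i$, then
their $\ell_\infty$ distance is $2^{1-i}$ and their coordinate sums differ by at
most $2^{2-i}$. So the $2$-Lipschitz function
$\phi(v)=\min_{w\in V}\{\sum_iw_i+2\|v-w\|_\infty\}$ equals $\sum_iv_i$ on $V$.
With $\phi_t=\phi$ for all $t$,
\[
\Rad(\phi\circ\cF;x_{1:n})=\sum_{i=1}^K\Rad(\cFi;x_{1:n})\ge K\sqrt{n/2}.
\]
Finally, $\Lambda=1+K\log2\le2K$.
\end{proof}

\subsection{Other $\ell_p$ norms}

\citet[Theorem~2]{FR19} sketch an $\ell_p$ version of \eqref{eq:FR} by rerunning
their argument with a separate covering scale for each coordinate. Because
Theorem~\ref{thm:main} involves only the mean square of the coordinate
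complexities, essentially the same weights give such a bound by substitution.

\begin{corollary}
Let $\cF$ be as in Theorem~\ref{thm:main}, and let each $\phi_t$ be
$L$-Lipschitz for $\|\cdot\|_p$, where $0<p<\infty$. Put $q=2p/(2+p)$, and
suppose that $R=(\sum_i\Rad_n(\cFi)^q)^{1/q}>0$. Then
\[
\Rad(\phi\circ\cF;x_{1:n})\le2^{1/p}C\,L\,R\,\Lambda^{3/2}\log(e\Lambda),
\qquad\text{where }\Lambda=\log(e\beta nK^{1/q}/R).
\]
\end{corollary}

\begin{proof}
Write $r_i=\Rad_n(\cFi)$, and define $w_i>0$ by $w_i^p=\max\{(r_i/R)^q,1/K\}$.
Since $\sum_iw_i^p\le2$, the map $v\mapsto\phi_t(w_1v_1,\dots,w_Kv_K)$ is
$2^{1/p}L$-Lipschitz for the $\ell_\infty$ norm. The functions
$(f_i/w_i)_{i\le K}$ are bounded by $\beta K^{1/p}$, and
$\sum_i(r_i/w_i)^2\le R^{2q/p}\sum_ir_i^q=R^2$ because $q+2q/p=2$. Apply
Theorem~\ref{thm:main} to these maps and functions, with
$r=R/\sqrt K\le\beta K^{1/p}n$.
\end{proof}

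\end{document}
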